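# State Evolution at All Iterations for Multi-Layer Networks with Matrix-Valued Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ML-Mat-VAMP algorithm of Pandit et al. estimates the matrix-valued hidden variables of a multi-layer network from its output. Its state evolution (SE) is known to describe each fixed iteration as the dimension $N$ grows. We show that, for smooth denoisers, the SE describes all iterations simultaneously whenever it converges to a stable fixed point. Stability means that two explicit finite-dimensional linear maps have spectral radius below one. Under the same condition, the algorithm converges geometrically to an exact fixed point at every sufficiently large finite $N$, and the two spectral radii give its exact local contraction rate. No convexity is assumed. For Bayesian multi-task regression with precomputed precisions, we verify the condition at almost every noise level, for all nondegenerate compactly supported priors and all bounded spectra.

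## I. Introduction

Let matrices $Z_\ell^0\in\mathbb R^{n_\ell\times d}$ be generated from an input $Z_0^0$ by

$$
\begin{aligned}
Z_\ell^0&=W_\ell Z_{\ell-1}^0+B_\ell+\Xi_\ell, &&\ell=1,3,\dots,L-1,\\
Z_\ell^0&=\phi_\ell(Z_{\ell-1}^0,\Xi_\ell), &&\ell=2,4,\dots,L.
\end{aligned}\tag{1}
$$

The weights $W_\ell$, biases $B_\ell$ and row-wise activations $\phi_\ell$ are known, and $\Xi_\ell$ is noise. The task is to recover the hidden matrices from $Y=Z_L^0$.

Pandit et al. [1], building on [2]–[4], introduced ML-Mat-VAMP for this task. Their main theorem gives the limiting law of the rows of the $k$th iterate for rotationally invariant weights, with $k$ fixed as the dimensions grow. It leaves open whether the algorithm converges on a given large instance, and whether the SE remains accurate if one keeps iterating.

Later work has extended the range of SE in several ways. Liu, Adhikari and Pandit [5] allow discontinuous denoisers in matrix VAMP at fixed $k$. For rotationally invariant designs, Cademartori and Rush [6] reach order $\log N/\log\log N$ iterations of generalized VAMP. For Gaussian matrices, Reeves [7] reaches $o(\log N)$ iterations of general first-order methods. Polynomial horizons are known in particular Gaussian models: $N/\mathrm{polylog}\,N$ for spiked matrices [8], [9], and $N^{1/3}/\mathrm{polylog}\,N$ for phase retrieval [10].

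Results with no limit on $k$ have relied on special structure, such as sufficiently strong convexity [11]. The closest to ours is by Celentano, Fan and Mei [12], for $\mathbb Z_2$-synchronization. They prove that AMP is linearly stable above the recovery threshold, and that it converges at finite $N$ when the signal is sufficiently strong.

This paper removes the limit on $k$ for every depth $L$ and width $d$, under a condition on the SE alone. The condition involves the derivative of the SE map and a matrix version of the de Almeida–Thouless (AT) criterion. The scalar AT criterion is known to govern convergence when $N\to\infty$ is taken first; see Bolthausen [13] and the statistical physics analyses [14], [15]. We prove that these two quantities control every direction of perturbation at finite $N$. To our knowledge, this is new even for single-layer VAMP with $d=1$.

The proof reveals the random matrices one product at a time, as in [13], [3], [16]. Following Li and Wei [8], it controls all linear combinations of the revealed Gaussian vectors at once. There are two new steps. First, the Jacobian of the algorithm is asymptotically block triangular on the revealed subspace, and each diagonal block is stable. Second, a randomly started power method [17] brings an almost worst-case direction into that subspace using only $O(\log^2N)$ further products. This gives a contraction in all directions, and hence control of all later iterations.

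*Notation.* Each row of an $n\times d$ array is viewed as a column vector in $\mathbb R^d$. A $d\times d$ matrix acts on each row, and an $n\times n$ matrix acts on each column. The average over rows is $\langle\cdot\rangle$, and $\langle xx^{\mathsf T}\rangle$ is the Gram matrix of $x$. We write $|\cdot|$ for the Frobenius norm, $\|x\|=|x|/\sqrt N$ for arrays, and $\|\cdot\|$ also for operator norms. The spectral radius is $\operatorname{spr}$, and $W_2$ is the quadratic Wasserstein distance.

## II. Example Applications

### A. Multi-task Regression

Let $Y=XF+\Xi$, where $X$ is known, the rows of $F$ are i.i.d. from a known prior, and the rows of $\Xi$ are i.i.d. $\mathcal N(0,\lambda^{-1}I)$. For discrete or row-sparse priors the posterior is not log-concave, so convex convergence theory does not apply. Corollary 1 covers such priors when they have bounded support.

### B. Learning the Input Layer of a Two-Layer Network

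Let $Y=\phi(XF_1)F_2+\Xi$ with $F_2$ known and $\phi$ Lipschitz. For Gaussian inputs, the test error of an estimate $\widehat F_1$ is a continuous function of the Gram matrix of $[F_1\ \widehat F_1]$, as observed in [1]. Whenever Theorem 1 applies, the SE therefore predicts the test error under any stopping rule, including running to convergence.

## III. Multi-Layer Matrix VAMP

### A. Edges and Labels

For odd $\ell$, write $W_\ell=V_\ell\operatorname{diag}(\sigma_\ell)V_{\ell-1}$ with orthogonal factors. For $0\le\ell<L$, set

$$
(q_\ell,p_\ell)=\begin{cases}(Z_\ell^0,\;V_\ell Z_\ell^0),&\ell\text{ even},\\ (V_\ell^{\mathsf T}Z_\ell^0,\;Z_\ell^0),&\ell\text{ odd}.\end{cases}
$$

Then $p_\ell=V_\ell q_\ell$, and $q_\ell$ is a row-wise function of $p_{\ell-1}$ and local data $w_\ell$. Here $w_0=Z_0^0$, $w_\ell=\Xi_\ell$ for even $\ell>0$, and $w_\ell=(\sigma_\ell,V_\ell^{\mathsf T}B_\ell,V_\ell^{\mathsf T}\Xi_\ell)$ for odd $\ell$.

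Regard the layers $0,\dots,L$ as the nodes of a path. Nodes $\ell$ and $\ell+1$ are joined by two directed edges of size $n_e=n_\ell$. The forward edge carries $(O_e,Z_e)=(V_\ell,p_\ell)$, and the backward edge carries $(O_e,Z_e)=(V_\ell^{\mathsf T},q_\ell)$. If $\bar e$ denotes the reverse of $e$, then $O_eZ_{\bar e}=Z_e$. We write $a\to e$ when $a$ enters the node that $e$ leaves. Thus $\bar e\to e$ always, and there is at most one other such $a$.

Each edge holds a message $x_e\in\mathbb R^{n_e\times d}$ and a finite-dimensional parameter $\theta_e$. The *label* $U_v$ of node $v$ is the array consisting of $w_v$ and, for each edge $a$ entering $v$, the signal $Z_a$, the initial message $x_a^0$ and the indicator $\mathbf 1\{i\le n_a\}$. The label $U_L$ also contains $Y$. Shorter arrays are padded with zero rows.

### B. Algorithm Details

Let $e$ leave node $v$. Its row-wise denoiser $g_e=g_e(U_v,(x_a)_{a\to e},\theta)$ is evaluated on the first $n_e$ rows and estimates $Z_{\bar e}$. It does not depend on $x_a$ in rows $i>n_a$. The update $\Phi_e$ is

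$$
\begin{gathered}
A_e=\langle\partial_{\bar e}g_e\rangle,\qquad f_e=(I-A_e)^{-1}(g_e-A_ex_{\bar e}),\\
x_e\leftarrow O_ef_e,\qquad \theta_e\leftarrow\kappa_e(\theta,A_e),
\end{gathered}\tag{2}
$$

where $\partial_a$ is the Jacobian in $x_a$. One iteration, or *sweep*, $\Phi$ updates the forward edges from left to right and then the backward edges from right to left. We write $z=(x,\theta)$, $\|z\|^2=\sum_e\|x_e\|^2+|\theta|^2$ and $z^k=\Phi^k(z^0)$.

ML-Mat-VAMP is the case in which $\theta_e=\Gamma_e$ is a precision matrix and $\kappa_e=\Gamma_{\bar e}(A_e^{-1}-I)$. We take the symmetric part of this expression, which changes nothing for MAP and MMSE denoisers. Up to the rotations above, $x_e$ and $g_e$ are the variables $R_\ell^\pm$ and $\widehat Z_\ell^\pm$ of [1].

## IV. Analysis in the Large System Limit

### A. Large System Limit

Throughout, $L$ and $d$ are fixed, $n_e/N\to\beta_e\in(0,\infty)$, and $\theta^0$ is deterministic and convergent.

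**Assumption 1 (weights and signals).** The empirical law of the rows of each $U_v$ converges almost surely in $W_2$ to a deterministic law. The limits $\Sigma_e=\lim\langle Z_eZ_e^{\mathsf T}\rangle$ are nonsingular. Given all labels, the $V_\ell$ are independent and uniform on the orthogonal matrices satisfying $V_\ell q_\ell=p_\ell$.

This is the Haar model of [1]. Indeed, suppose that the $V_\ell$ are independent Haar matrices, independent of the local data and initial errors, and that the latter converge empirically together with the indicators. Then $V_\ell$ is independent of $q_\ell$, so $p_\ell$ is within $o(1)$ of an array of i.i.d. Gaussian rows independent of $w_{\ell+1}$. For bounded singular values and Lipschitz activations, the labels converge by induction on $\ell$.

We reuse the symbols $U_v$ and $Z_a$ for the limiting rows. The expectation $\mathbb E_e$ is conditional on the row being among the first $n_e$.

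The SE has state $s=(\mu_e,\tau_e,\bar\theta_e)_e$, which represents the random vectors

$$x_a=\mu_aZ_a+\xi_a,\qquad \xi_a\sim\mathcal N(0,\tau_a).\tag{3}$$

The $\xi_a$ are independent of each other and of $U_v$, and $x_a$ is set to zero on padded rows. To update $e$, put $A_e=\mathbb E_e\,\partial_{\bar e}g_e$, define $f_e$ as in (2), and set

$$
\mu_e\leftarrow\mathbb E_e[f_eZ_{\bar e}^{\mathsf T}]\Sigma_e^{-1},\quad
\tilde f_e=f_e-\mu_eZ_{\bar e},\quad
\tau_e\leftarrow\mathbb E_e[\tilde f_e\tilde f_e^{\mathsf T}],\quad
\bar\theta_e\leftarrow\kappa_e(\bar\theta,A_e).\tag{4}
$$

In the first sweep, a message not yet updated is read from the label. Let $s^k$ be the state after $k\ge1$ sweeps.

The SE in [1] takes $\mu_e=I$ on backward edges, which can fail for unmatched denoisers. For example, if $Y=Z_{L-1}^0$ and the last denoiser is $x/2+y$, then $\mu_e=2I$. We therefore keep a general gain, as is done in [5].

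**Assumption 2 (denoisers).** The labels take values in closed sets, and each $\theta_e$ ranges over an open set. The functions $g_e$ and $\partial_xg_e$ are differentiable in $(x,\theta)$, and they and their derivatives are continuous in $(u,x,\theta)$. Locally uniformly in $\theta$,

$$|\partial_xg_e|+|\partial_x^2g_e|\le C,\qquad |g_e|+|\partial_\theta g_e|+|\partial_\theta\partial_xg_e|\le C(1+|u|+|x|).$$

Each $\kappa_e$ is $C^1$ on an open set of pairs $(\theta,A)$ with $I-A$ invertible. This set contains the pairs visited by the SE and their limit.

Suppose that $s^k\to s^*$. Each coordinate is overwritten once per sweep, so $s^*$ is fixed by every single update. We define two linear maps at $s^*$.

*The AT map $\mathcal A$.* For $a\to e$, let

$$D_{ea}=(I-A_e)^{-1}\big(\partial_ag_e-\mathbf 1\{a=\bar e\}A_e\big).$$

The map $\mathcal A$ acts on families $(Y_e)_e$ of $d\times d$ matrices by one sweep of

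$$Y_e\leftarrow\sum_{a\to e}\mathbb E_e[D_{ea}Y_aD_{ea}^{\mathsf T}].\tag{5}$$

*The SE derivative $\mathcal S$.* If all $\tau_e^*$ are nonsingular, $\mathcal S$ is the Jacobian of one sweep of (4) at $s^*$. In general, it is the derivative along the perturbations $(\dot\mu_e,\;H_e\tau_e^*+\tau_e^*H_e^{\mathsf T},\;\vartheta_e)_e$. Appendix A shows that this is well defined.

**Assumption 3 (stability).** The SE converges to a limit $s^*$, and

$$\rho_*:=\max\Big\{\operatorname{spr}(\mathcal S),\ \sqrt{\operatorname{spr}(\mathcal A)}\Big\}<1.$$

### B. Main Result

Let $\nu_{k,e}^N$ be the empirical law of the first $n_e$ rows of $(U_v,(x_a)_{a\to e},g_e)$ when $e$ is updated in sweep $k$. It includes the joint law of the true signal and its estimate. Let $\nu_{k,e}$ be the corresponding law under the SE.

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\rho\in(\rho_*,1)$. There is a deterministic constant $C$ for which the following statements hold almost surely.*

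*(a) For all large $N$, every iterate is well defined. For each edge $e$,*

$$\lim_{N\to\infty}\ \sup_{k\ge1}\ \Big\{W_2(\nu_{k,e}^N,\nu_{k,e})+|\theta^k-\bar\theta^k|\Big\}=0.$$

*(b) For all large $N$, the map $\Phi$ has a fixed point $z^\infty$ such that*

$$\|z^k-z^\infty\|\le C\rho^k\qquad\text{for every }k\ge0.$$

*(c) The local contraction rate is exactly $\rho_*$:*

$$\lim_{T\to\infty}\liminf_{N\to\infty}\|D\Phi(z^\infty)^T\|^{1/T}=\lim_{T\to\infty}\limsup_{N\to\infty}\|D\Phi(z^\infty)^T\|^{1/T}=\rho_*.$$

The main theorem of [1] corresponds to (a) without the supremum. Parts (a) and (b) imply that the limits in $k$ and $N$ commute. In particular, $s^*$ gives the error of the fixed point that the algorithm actually reaches.

Compared with [1], we require stability, and continuous second derivatives in place of Lipschitz Jacobians. The threshold $1$ in Assumption 3 cannot be raised for the recursions (2). To see this, take two nodes, $d=1$, no parameters, and $g_e=c\,u\,x_{\bar e}$ with exactly balanced labels $u=\pm1$. Start with all entries equal to $1/N$. The SE is identically zero and $\rho_*=c^2$, but $\|z^k\|\asymp c^{2k}/N$. Hence (a) and (b) fail for every $c>1$.

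We next give a class of problems for which Assumption 3 can be proved. The model of Section II-A is a two-node instance of (2). Write $X=V'\operatorname{diag}(\sigma)V$ and $\tilde y=V'^{\mathsf T}Y$, padding or truncating $\sigma$ and $\tilde y$ to the number of rows of $F$. Edge 1 goes from the data to the prior, with $(O_1,Z_1)=(V^{\mathsf T},F)$, and edge 2 is its reverse. The MMSE denoisers are

$$
g_1=(\Gamma_2+\lambda\sigma^2I)^{-1}(\Gamma_2x_2+\lambda\sigma\tilde y),\qquad
g_2=\mathbb E\big[F\mid F+\mathcal N(0,\Gamma_1^{-1})=x_1\big].
$$

Let $\mathsf C_1=(\Gamma_2+\lambda\sigma^2I)^{-1}$, and let $\mathsf C_2$ be the posterior covariance in the channel defining $g_2$. We use the precision updates

$$\kappa_e=(\mathbb E\,\mathsf C_e)^{-1}-\Gamma_{\bar e},\tag{6}$$

with expectations under the limiting spectrum and under that channel. Thus the precisions are precomputed, while the Onsager matrices $A_e$ remain empirical. After centering the prior, start from $x_2=0$ and $\Gamma_2=\operatorname{Cov}(F)^{-1}$.

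**Corollary 1.** *Let the prior have compact support and nonsingular covariance. Let $V$ be Haar, with $V$, $(V',\sigma)$, $F$ and $\Xi$ independent. Suppose the entries of $\sigma$ are bounded and their empirical law converges almost surely to a deterministic law other than $\delta_0$. Then, for Lebesgue-almost every $\lambda>0$, all conclusions of Theorem 1 hold, with $\rho_*=\sqrt{\operatorname{spr}(\mathcal A)}<1$.*

## Conclusions

A finite-dimensional stability test on the SE guarantees that ML-Mat-VAMP converges on large finite instances and that the SE describes its whole trajectory. The test also gives the exact local rate. We have not treated the critical case $\rho_*=1$, nonsmooth denoisers, or rates in $N$. For empirically updated precisions, Theorem 1 applies, but its stability hypothesis must be checked for the model at hand.

## Appendix A. Linearized State Evolution Equations

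All quantities in this appendix are evaluated at $s^*$. Consider triples $(\dot\mu,H,\vartheta)$ in which each $H_e$ vanishes on $\ker\tau_e$. Replace $x_a$ in (3) by $x_a+t(\dot\mu_aZ_a+H_a\xi_a)$, and $\bar\theta$ by $\bar\theta+t\vartheta$. The SE state then has velocity

$$\pi(\dot\mu,H,\vartheta)=(\dot\mu_e,\ H_e\tau_e+\tau_eH_e^{\mathsf T},\ \vartheta_e)_e.$$

Let $\dot A_e$ and $\dot f_e$ be the derivatives at $t=0$, with $A_e$ recomputed for each $t$. Let $\mathcal L$ be one sweep of the linear updates

$$
\dot\mu_e\leftarrow\mathbb E_e[\dot f_eZ_{\bar e}^{\mathsf T}]\Sigma_e^{-1},\qquad
H_e\tau_e\leftarrow\mathbb E_e[\dot f_e\tilde f_e^{\mathsf T}],\qquad
\vartheta_e\leftarrow D\kappa_e[\vartheta,\dot A_e].\tag{7}
$$

The middle equation determines $H_e$ because $\tilde f_e$ lies in the range of $\tau_e$.

**Lemma 1.** *The map $\mathcal S$ is well defined on the range of $\pi$, and*
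$$\operatorname{spr}(\mathcal S)\le\operatorname{spr}(\mathcal L)\le\max\{\operatorname{spr}(\mathcal S),\operatorname{spr}(\mathcal A)\}.$$

*Proof.* Differentiate (4) and use $\mathbb E_e[\tilde f_eZ_{\bar e}^{\mathsf T}]=0$. The velocity of the updated state is $\pi$ applied to the updated triple.

On $\ker\pi$ we have $\dot\mu=0$ and $\vartheta=0$, and each $Y_a=H_a\tau_a$ is antisymmetric. For smooth scalar $h$ with bounded derivatives, Gaussian integration by parts gives

$$\mathbb E[\nabla h(\xi_a)\cdot H_a\xi_a]=\sum_{i,j}(Y_a)_{ij}\,\mathbb E\,\partial_i\partial_jh=0.$$

By mollification, the left side also vanishes for $C^1$ functions with bounded gradient. Apply this conditionally on $U_v$ and the other message. It gives $\dot A_e=0$, and shows that $\dot f_e=\sum_aD_{ea}H_a\xi_a$ has mean zero given $U_v$. Hence the updated $\dot\mu_e$ and $\vartheta_e$ vanish. Integrating by parts again, the second derivatives cancel by antisymmetry and

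$$\mathbb E_e[\dot f_e\tilde f_e^{\mathsf T}]=\sum_{a\to e}\mathbb E_e[D_{ea}Y_aD_{ea}^{\mathsf T}].$$

This matrix is antisymmetric. So $\ker\pi$ is invariant, $\mathcal L$ acts on it as a restriction of $\mathcal A$, and the induced map on the quotient is $\mathcal S$. ∎

## Appendix B. Large System Limit Details

**Definition 1.** An *exposure* assigns to each edge three mutually orthogonal subspaces $\mathcal Z_e,\mathcal G_e,\mathcal F_e\subset\mathbb R^{n_e}$. Here $\mathcal Z_e$ is the column span of $Z_e$, and

$$O_e\mathcal F_{\bar e}=\mathcal G_e,\qquad O_e\mathcal G_{\bar e}=\mathcal F_e.\tag{8}$$

Vectors in $\mathcal Z_e\oplus\mathcal G_e\oplus\mathcal F_e$ are *exposed for $e$*. An array is said to lie in a subspace if its columns do.

**Definition 2.** An exposure is *$\varepsilon$-Gaussian* if $N\ge1/\varepsilon$, $|n_e/N-\beta_e|\le\varepsilon$ for all $e$, and the following holds at each node $v$. For each edge $a$ entering $v$, choose any list of at most $1/\varepsilon$ vectors in $\mathcal G_a$ with $\|\cdot\|\le1/\varepsilon$. Then the joint empirical law of $U_v$ and these lists is within $\varepsilon$ in $W_2$ of the law of the limiting label and centered Gaussian vectors with the same Gram matrices. These Gaussian vectors are independent of the label and across edges, and are set to zero on padded rows.

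**Lemma 2.** *Consider an adaptive, possibly randomized procedure that sees the labels and accesses the $V_\ell$ only through at most $m=O(\log^2N)$ products $O_ey$. It generates an exposure in which every such $y$ is exposed for $\bar e$ and $O_ey$ is exposed for $e$. Almost surely, for each $\varepsilon>0$, this exposure is $\varepsilon$-Gaussian for all large $N$.*

*Proof.* Start with $\mathcal G_e=\mathcal F_e=\{0\}$. At a query $O_ey$, take the component of $y$ orthogonal to the exposed space of $\bar e$. If it is nonzero, scale it to length $\sqrt{n_e}$, add it to $\mathcal F_{\bar e}$, and add its image $b$ to $\mathcal G_e$. This preserves (8).

Given the past, the $V_\ell$ remain independent and uniform subject to their revealed action, by invariance of Haar measure. So $b$ is uniform on the sphere of radius $\sqrt{n_e}$ orthogonal to the previously exposed space of $e$. Let $\Pi$ project onto that exposed space. After enlarging the probability space, we may write

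$$b=\sqrt{n_e}\,\frac{(I-\Pi)\gamma}{|(I-\Pi)\gamma|},$$

where $\gamma$ is standard Gaussian and independent of the past. Collect these vectors into $n_e\times m$ matrices $G_e$, filling unused columns with fresh Gaussians. The $G_e$ are independent standard Gaussian matrices, independent of the labels.

Since $\operatorname{rank}\Pi\le m+d$, Gaussian tail bounds and Borel–Cantelli give, for all large $N$ and all columns,

$$|\Pi\gamma|\le N^{1/8},\qquad \big||\gamma|-\sqrt{n_e}\big|\le N^{1/8},\qquad \|G_e\|_{\rm op}\le2\sqrt{n_e}.$$

Thus $|b-\gamma|\le3N^{1/8}$. Any bounded list of $j$ vectors in $\mathcal G_a$ is therefore within $O(\sqrt m\,N^{-3/8})$ of $G_ac_a$, where $c_a\in\mathbb R^{m\times j}$ is bounded and $c_a^{\mathsf T}c_a$ is the Gram matrix of the list.

Fix a bounded Lipschitz function $\psi$ and $\eta>0$. For fixed $(c_a)$, the rows of $(G_ac_a)_a$ are independent given the labels. By Hoeffding's inequality, $\langle\psi(U_v,(G_ac_a)_a)\rangle$ is within $\eta$ of its conditional mean, except with probability $2e^{-cN\eta^2}$. Both quantities are $O(1)$-Lipschitz in $(c_a)$, and a bounded set of coefficients has an $\eta$-net of size $e^{O(m)}$. So the difference tends to zero almost surely, uniformly over bounded coefficients. We may require this for all $j$ and for a countable convergence-determining family of $\psi$.

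If Definition 2 failed along a subsequence, we could pass to a further subsequence on which the offending lists have fixed lengths and convergent Gram matrices. The preceding paragraph gives weak convergence to the Gaussian law. Second moments also converge, so the convergence holds in $W_2$, a contradiction. ∎

We use Definition 2 through the following **limit rule**. Along $o(1)$-Gaussian exposures, any fixed number of bounded vectors from the $\mathcal G_a$ have jointly Gaussian limits along a subsequence. Convergence in $W_2$ survives $o(1)$ perturbations and continuous maps of linear growth, and it implies convergence of Gram matrices. To prove an estimate uniformly over bounded vectors, we test it on an arbitrary sequence and pass to such a subsequence.

**Lemma 3.** *Suppose the procedure in Lemma 2 includes the first $K$ sweeps, where $K\to\infty$. Almost surely, for each fixed $k\ge1$,*

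$$x_e^k=\mu_e^kZ_e+\xi_e^k+o(1),\qquad \xi_e^k\in\mathcal G_e,\qquad \langle\xi_e^k\xi_e^{k\mathsf T}\rangle\to\tau_e^k,\tag{9}$$

*and $\theta^k\to\bar\theta^k$ and $W_2(\nu_{k,e}^N,\nu_{k,e})\to0$. The limits $\delta_k=\lim_N\|z^{k+1}-z^k\|$ exist and are deterministic. Under Assumption 3, $\delta_k\to0$.*

*Proof.* We induct over updates, including in the hypothesis that all cross-Gram matrices of the earlier $\xi_e^k$ have deterministic limits. By the limit rule, $A_e$, $g_e$ and $f_e$ converge to their SE counterparts. For any bounded $\gamma\in\mathcal G_{\bar e}$, Stein's identity gives

$$\langle f_e\gamma\rangle\to\mathbb E_e[\partial_{\bar e}f_e]\;\mathbb E[\xi_{\bar e}\gamma]=0,\tag{10}$$

because $\mathbb E_e\partial_{\bar e}g_e=A_e$. So the projection of $f_e$ on $\mathcal G_{\bar e}$ is $o(1)$. Since $f_e$ is exposed for $\bar e$, it equals $\mu_eZ_{\bar e}+P_{\mathcal F_{\bar e}}f_e+o(1)$. Set $\xi_e=O_eP_{\mathcal F_{\bar e}}f_e$, which lies in $\mathcal G_e$ by (8). Orthogonality of $O_e$ gives (9). It also shows that the limiting cross-Gram matrix of two sweeps obeys

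$$R_e\leftarrow\mathbb E_e[\tilde f_e(\xi)\,\tilde f_e'(\xi')^{\mathsf T}],\tag{11}$$

where the two copies share $U_v$ and $(\xi_a,\xi_a')$ is Gaussian with cross-covariance $R_a$. This completes the induction and shows that $\delta_k$ exists.

Now run (11) for $T$ sweeps with both copies in state $s^*$ and with an arbitrary initial coupling. We claim that afterwards

$$\sum_e\mathbb E|\xi_e-\xi_e'|^2\le C\|\mathcal A^T\|.\tag{12}$$

First suppose that all $R_a$ are symmetric. The two copies are then exchangeable, so (11) preserves symmetry. For any exchangeable centered Gaussian pair $(X,X')$ and Lipschitz $h$,

$$\mathbb E(h(X)-h(X'))^2\le\mathbb E\big[\nabla h(X)^{\mathsf T}\operatorname{Cov}(X-X')\nabla h(X)\big].\tag{13}$$

To prove (13), whiten $X$ on its support and diagonalize the cross-covariance, whose eigenvalues $r_i$ lie in $[-1,1]$. If $h$ has Hermite coefficients $c_\alpha$, the two sides are

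$$2\sum_\alpha c_\alpha^2\Big(1-\prod_ir_i^{\alpha_i}\Big)\qquad\text{and}\qquad2\sum_\alpha c_\alpha^2\sum_i\alpha_i(1-r_i).$$

They compare term by term, since $1-ab\le(1-a)+(1-b)$ for $a,b\le1$.

Apply (13) to linear functionals of $f_e$, conditionally on $U_v$. The matrices $\operatorname{Cov}(\xi_e-\xi_e')$ are then dominated in the semidefinite order by the recursion (5), which proves (12) in the symmetric case. For a general coupling, add a third copy that is initially independent of the other two and evolve all three jointly. Its cross-covariance with each of them starts at zero, which is symmetric. The triangle inequality gives (12).

Finally, fix $T$ and choose $k_j\to\infty$ such that $\delta_{k_j+T}\to\limsup_k\delta_k$ and the cross-covariances between sweeps $k_j$ and $k_j+1$ converge. Continuity of (4) and (11), together with (12), gives $\limsup_k\delta_k^2\le C\|\mathcal A^T\|$. Let $T\to\infty$. ∎

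## Appendix C. Proof of Theorem 1

We deduce Theorem 1 from a deterministic result, Theorem 2, which is stated in Appendix D and proved in Appendix E. Choose $r\in(\rho_*,\rho)$ and then $T$ with $2C_rr^T\le\rho^T$. Let $\varepsilon=\varepsilon_T$ be as in Theorem 2, and put $K=\lceil\log^2N\rceil$ and $\Delta_k=\|z^{k+1}-z^k\|$.

Apply Lemma 2 to the following procedure, which stops if an update is undefined.

1. Run $K+1$ sweeps of the algorithm.
2. Let $\mathcal M$ be the product, over $T$ sweeps, of the Jacobians $D\Phi_e$ all evaluated at $z^K$. Draw an independent isotropic Gaussian vector $\zeta$ in the state space and compute $u=(\mathcal M^*\mathcal M)^K\zeta$.
3. Query $O_{\bar e}u_e$ for each $e$, and compute $\mathcal Mu$.

By (16) below, a multiplication by $\mathcal M$ or $\mathcal M^*$ takes $2LTd$ queries. The total is $O(\log^2N)$.

### C.1. The First $K$ Sweeps

Let $\eta>0$ be a small constant. By Lemma 3 there is a deterministic $k_0\ge1$ such that, for all large $N$, the point $z^{k_0}$ is $\varepsilon$-stationary and $\Delta_k\le\eta$ for $k_0\le k<k_0+T$. Here we use that every intermediate state between $z^k$ and $z^{k+1}$ is within $\Delta_k$ of $z^k$, so that $\|\Phi_e(z^k)-z^k\|\le C\Delta_k$.

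We prove by induction that

$$\Delta_k\le\eta\,\rho^{T\lfloor(k-k_0)/T\rfloor},\qquad k_0\le k\le K.\tag{14}$$

Suppose this holds below some $k\ge k_0+T$. All states from $z^{k_0}$ to $z^k$ are then within $T\eta/(1-\rho^T)$ of $z^{k_0}$. Update by update, the states of the next sweep stay within $C_0^{2L}\Delta_{k-1}$ of those of the preceding sweep. For small $\eta$, all these states are defined and lie in the $\varepsilon$-ball about $z^{k_0}$.

By the fundamental theorem of calculus, $z^{k+1}-z^k$ is obtained from $z^{k-T+1}-z^{k-T}$ by applying $2LT$ averages of Jacobians taken in this ball. Every intermediate difference is exposed, so the projections in Theorem 2 may be inserted. A product of averages is an average of products. Hence $\Delta_k\le\rho^T\Delta_{k-T}$, which proves (14).

Consequently $\Delta_K=o(1/N)$, and $\|z^K-z^k\|\le C\rho^k$ for each fixed $k$. By (9) and $s^k\to s^*$, the point $z^K$ is $o(1)$-stationary.

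### C.2. Contraction in All Directions

The vector $u$ and its orbit under the factors of $\mathcal M$ are exposed. Theorem 2 therefore gives $\|\mathcal Mu\|\le C_rr^T\|u\|$.

We may assume $\mathcal M\ne0$. The moments $m_j=(\zeta,(\mathcal M^*\mathcal M)^j\zeta)$ are log-convex in $j$, so

$$\frac{\|\mathcal Mu\|^2}{\|u\|^2}=\frac{m_{2K+1}}{m_{2K}}\ge\Big(\frac{m_{2K+1}}{m_0}\Big)^{1/(2K+1)}\ge\|\mathcal M\|^2\,\alpha^{2/(2K+1)}.$$

Here $\alpha$ is the absolute cosine between $\zeta$ and a top right singular vector of $\mathcal M$. Since $\zeta$ is independent of $\mathcal M$ and the dimension is $O(N)$, we have $\mathbb P(\alpha<N^{-3})=O(N^{-5/2})$. By Borel–Cantelli, $\alpha^{2/(2K+1)}\to1$. Hence, almost surely,

$$\limsup_N\|\mathcal M\|\le C_rr^T.\tag{15}$$

### C.3. All Remaining Sweeps

Let $\mathcal B$ be the closed ball of radius $1/N$ about $z^K$. For $T$ sweeps, orbits starting in $\mathcal B$ stay within $O(1/N)$ of $z^K$.

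At such points, each Jacobian (16) differs from its value at $z^K$ by $o(1)$ in operator norm. Indeed, each row of $x$ moves by $O(N^{-1/2})$, the parameters move by $O(1/N)$, and all rows have size $O(\sqrt N)$. By Assumption 2, the matrices $D_{ea}$ change by $O(N^{-1/2})$ uniformly over rows. The remaining terms of (16) have bounded rank, and the arrays defining them change by $o(1)$ in norm, by the limit rule.

By (15), $\Phi^T$ is therefore $\rho^T$-Lipschitz on $\mathcal B$ for large $N$. It moves the center by $O(\Delta_K)=o(1/N)$, so it maps $\mathcal B$ into itself and has a unique fixed point $z^\infty$ there. The points $z^K,\dots,z^{K+T}$ all lie in $\mathcal B$, with increments $O(\Delta_K)$. So the whole sequence converges to $z^\infty$, which is then fixed by $\Phi$, and $\Delta_{k+T}\le\rho^T\Delta_k$ for $k\ge K$. Together with (14) and Lemma 3, this gives $\Delta_k\le C\rho^k$ for all $k$. Summing proves (b).

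For fixed $k_1>k_0$, part (b) and Assumption 2 give $W_2(\nu_{k,e}^N,\nu_{k_1,e}^N)\le C\rho^{k_1}$ for all $k\ge k_1$. Letting $N\to\infty$ gives the same bound for the SE laws. Lemma 3 handles $k\le k_1$, so

$$\limsup_N\ \sup_kW_2(\nu_{k,e}^N,\nu_{k,e})\le2C\rho^{k_1}.$$

Let $k_1\to\infty$. The same argument applies to $\theta^k$, which proves (a).

### C.4. The Exact Rate

The proofs of (15) and of $\|D\Phi(z^\infty)^T-\mathcal M\|\to0$ now apply to every fixed $T$ and every $r\in(\rho_*,1)$. This gives the upper bound in (c).

For the lower bound, use the spaces $\mathcal X_1$ and $\mathcal X_2$ of Appendix E at $z^K$, constructed from $\xi_e=P_{\mathcal G_e}x_e^K$. These projections are known after step 1 and are not changed by later queries. Extend the procedure to expose the orbits, under the factors of $\mathcal M$, of a basis of $\mathcal X_2$ and of one further vector $u'$. This vector has zero parameter part, and $u'_e$ is $O_e$ applied to a fresh standard Gaussian array.

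By Lemmas 4 and 5, the compression of $\mathcal M$ to $\mathcal X_2$ converges to $\mathcal L^T$. Lemma 1 then gives $\liminf_N\|\mathcal M\|\ge c\operatorname{spr}(\mathcal S)^T$.

The vector $u'$ is within $o(1)$ of $\mathcal X_1$, and its Gram matrices tend to $I$. Its orbit is exposed, so by Lemma 4 it stays within $o(1)$ of $\mathcal X_1$ and its Gram matrices follow (5). Thus, by (21),

$$\|\mathcal Mu'\|^2\to\sum_e\beta_e\operatorname{tr}(\mathcal A^TI)_e\ge c\|\mathcal A^T\|\ge c\operatorname{spr}(\mathcal A)^T.$$

The constants do not depend on $T$, so (c) follows. ∎

## Appendix D. General Multi-Layer Linearized Recursions

Differentiating (2) shows that $D\Phi_e$ acts on a vector $(u,\vartheta)$ by

$$
\begin{aligned}
\dot A_e&=\Big\langle\sum_{a\to e}\partial_a\partial_{\bar e}g_e[u_a]+\partial_\theta\partial_{\bar e}g_e[\vartheta]\Big\rangle,\\
\dot f_e&=\sum_{a\to e}D_{ea}u_a+(I-A_e)^{-1}\big(\partial_\theta g_e[\vartheta]+\dot A_e(f_e-x_{\bar e})\big),\\
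u_e&\leftarrow O_e\dot f_e,\qquad \vartheta_e\leftarrow D\kappa_e[\vartheta,\dot A_e].
\end{aligned}\tag{16}
$$

All other coordinates are unchanged.

**Definition 3.** Given an exposure, a point $z=(x,\theta)$ is *$\varepsilon$-stationary* if there are arrays $\xi_e\in\mathcal G_e$ such that, for every $e$, each of

$$\|x_e-\mu_e^*Z_e-\xi_e\|,\qquad|\langle\xi_e\xi_e^{\mathsf T}\rangle-\tau_e^*|,\qquad|\theta-\bar\theta^*|,\qquad\|\Phi_e(z)-z\|$$

is at most $\varepsilon$.

Suppose the exposure is $\varepsilon$-Gaussian, $\varepsilon$ is small, and the first three bounds hold. Then $A_e$ is close to its SE value throughout the $\varepsilon$-ball about $z$. By (16), each $\Phi_e$ is $C^1$ on that ball with $\|D\Phi_e\|\le C_0$, for a constant $C_0\ge1$ depending only on the limiting model.

Let $\mathcal X$ be the space of vectors $(u,\vartheta)$ with each $u_e$ exposed for $e$, and let $P$ be the orthogonal projection onto $\mathcal X$.

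**Theorem 2.** *For each $r\in(\rho_*,1)$ there is a constant $C_r$, and for each $T\ge1$ there is $\varepsilon_T>0$, with the following property. Let the exposure be $\varepsilon_T$-Gaussian and let $z$ be $\varepsilon_T$-stationary. Let $J_1,\dots,J_{2LT}$ be the Jacobians of the successive updates in $T$ sweeps, each evaluated at an arbitrary point within $\varepsilon_T$ of $z$. Then*

$$\|PJ_{2LT}P\cdots PJ_2PJ_1P\|\le C_rr^T.$$

## Appendix E. Proof of Theorem 2

### E.1. Overview of the Block Decomposition

Fix $r_1\in(\rho_*,r)$ and $T$, and take any sequence of instances satisfying the hypotheses with $\varepsilon\to0$. We show that the norm in Theorem 2 has limit superior at most $CT^3r_1^T$, with $C$ independent of $T$ and of the sequence. The theorem then follows by contradiction, with $C_r=1+\sup_TCT^3(r_1/r)^T$.

We drop the stars from the SE quantities. After an $o(1)$ change, obtained by applying a $d\times d$ matrix to its rows, $\xi_e$ has Gram matrix exactly $\tau_e$. Let $\mathcal E_e\subset\mathcal G_e$ be its column span. At all the evaluation points, the rows converge to (3) with these same $\xi_e$. Stationarity gives $O_ef_e=x_e+o(1)$, that is,

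$$O_{\bar e}\xi_e=f_e-\mu_eZ_{\bar e}+o(1)=\tilde f_e+o(1).\tag{17}$$

Split $\mathcal X$ into four orthogonal subspaces, with projections $P_1,\dots,P_4$:

| Space | Columns of $u_e$ lie in | Parameter part |
|---|---|---|
| $\mathcal X_1$ | $\mathcal G_e\ominus\mathcal E_e$ | zero |
| $\mathcal X_2$ | $\mathcal Z_e\oplus\mathcal E_e$ | arbitrary |
| $\mathcal X_3$ | $O_e\mathcal E_{\bar e}$ | zero |
| $\mathcal X_4$ | $\mathcal F_e\ominus O_e\mathcal E_{\bar e}$ | zero |

We identify $\mathcal X_2$ with the triples of Appendix A by writing $u_e=\dot\mu_eZ_e+H_e\xi_e$. The two norms are uniformly equivalent. Below, $J$ denotes one of the Jacobians and $e$ is the edge it updates.

### E.2. The First Two Blocks

**Lemma 4.** *(i) $(P_3+P_4)J(P_1+P_2)=o(1)$ and $P_2JP_1=o(1)$.*

*(ii) For bounded $u\in\mathcal X_1$, the Gram matrices of $Ju$ are obtained from those of $u$ by the update (5), up to $o(1)$.*

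*(iii) $P_2JP_2$ converges to the update (7).*

*Proof.* Let $(u,\vartheta)\in\mathcal X_1\oplus\mathcal X_2$ and $\gamma\in\mathcal G_{\bar e}$ be bounded, and apply the limit rule. In the limit, $x_a+tu_a$ has the form (3) for every $t$, with Gaussian part jointly Gaussian with $\gamma$. Let $f_e(t)$ be computed from these inputs and $\bar\theta+t\vartheta$. As in (10), $\mathbb E_e[f_e(t)\gamma]=0$ for all small $t$. Differentiation, justified by Assumption 2, gives $\mathbb E_e[\dot f_e\gamma]=0$. Hence $P_{\mathcal G_{\bar e}}\dot f_e=o(1)$. By (8), this is the first claim in (i).

If $u\in\mathcal X_1$, each $u_a$ is orthogonal to $\xi_a$. The limits of the $u_a$ are therefore centered, mutually independent, and independent of $(U_v,\xi)$. So $\dot A_e\to0$ and $\dot f_e=\sum_aD_{ea}u_a+o(1)$, which gives (ii). Moreover, $\dot f_e$ is asymptotically orthogonal to $Z_{\bar e}$ and $\tilde f_e$. By (17), $O_e\dot f_e$ is asymptotically orthogonal to $Z_e$ and $\xi_e$. This is the second claim in (i).

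For $(u,\vartheta)\in\mathcal X_2$, (17) gives

$$\langle(O_e\dot f_e)Z_e^{\mathsf T}\rangle\to\mathbb E_e[\dot f_eZ_{\bar e}^{\mathsf T}],\qquad\langle(O_e\dot f_e)\xi_e^{\mathsf T}\rangle\to\mathbb E_e[\dot f_e\tilde f_e^{\mathsf T}].$$

Together with the convergence of $\dot A_e$, this proves (iii). ∎

### E.3. The Last Two Blocks

Vectors in $\mathcal X_3\oplus\mathcal X_4$ need not look Gaussian, and they may be concentrated on a few rows. However, the adjoint $J^*$ begins by applying $O_{\bar e}$, which maps $\mathcal F_e$ onto $\mathcal G_{\bar e}$. We therefore work with adjoints. Define

$$M_e(y_e)=\langle(O_e\xi_{\bar e})\,y_e^{\mathsf T}\rangle.$$

These matrices depend only on $P_3y$, and $\sum_e|M_e(y_e)|$ is uniformly equivalent to $\|P_3y\|$. Extend $D_{ea}$ by zero outside the rows common to $e$ and $a$.

**Lemma 5.** *Let $y\in\mathcal X_3\oplus\mathcal X_4$ be bounded, and put $\gamma=O_{\bar e}y_e$ and $M=M_e(y_e)$. Up to $o(1)$, the vector $J^*y$ is obtained by setting $y_e$ to zero and adding to each $y_a$ with $a\to e$ the array $w_{ea}(y_e)$ whose rows have coordinates*

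$$(w_{ea})_l=\sum_i(D_{ea})_{il}\,\gamma_i-\sum_{i,j}\partial_{\bar e,j}(D_{ea})_{il}\,M_{ji}.\tag{18}$$

*Moreover,*

$$M_a(w_{ea})=\mathbb E_a[D_{\bar a\bar e}\,M\,D_{ea}]+o(1).\tag{19}$$

*In particular, $P_4JP_3=o(1)$.*

*Proof.* We pair $\gamma$ with $\dot f_e$ in (16), for an arbitrary bounded vector $(u,\vartheta)$. Since $\gamma\in\mathcal G_{\bar e}$, we have $\langle f_e\gamma^{\mathsf T}\rangle=o(1)$ by (10), and $\langle x_{\bar e}\gamma^{\mathsf T}\rangle=M+o(1)$. With $\Lambda=(I-A_e)^{-1}$, it follows that

$$\langle\gamma^{\mathsf T}\dot f_e\rangle=\sum_{a\to e}\langle\gamma^{\mathsf T}D_{ea}u_a\rangle+\langle\gamma^{\mathsf T}\Lambda\,\partial_\theta g_e[\vartheta]\rangle-\operatorname{tr}(\Lambda\dot A_eM)+o(1).$$

The error is uniform over bounded $(u,\vartheta)$, because $\dot A_e$ is bounded. By Stein's identity, the second term equals $\operatorname{tr}(\Lambda\,\mathbb E_e[\partial_{\bar e}\partial_\theta g_e[\vartheta]]M)+o(1)$. It cancels the $\vartheta$-dependent part of the third term. The remaining coefficient of $u_a$ is (18).

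Now let $h(U_v,\xi)$ be a vector-valued function of linear growth that is $C^1$ in $\xi$ with bounded Jacobian. Integrate by parts in $\gamma$ in $\mathbb E_a[h\,w_{ea}^{\mathsf T}]$. The terms in which the derivative falls on $D_{ea}$ cancel the second sum in (18), leaving

$$\mathbb E_a[h\,w_{ea}^{\mathsf T}]=\mathbb E_a[(\partial_{\bar e}h)\,M\,D_{ea}].$$

By (17), $O_a\xi_{\bar a}=\tilde f_{\bar a}+o(1)$. Taking $h=\tilde f_{\bar a}$, for which $\partial_{\bar e}h=D_{\bar a\bar e}$, proves (19).

If $y\in\mathcal X_4$, then $M=0$, and (19) gives $P_3J^*P_4=o(1)$. ∎

### E.4. Bounds on the Diagonal Blocks

**Lemma 6.** *For each $j\in\{1,2,3,4\}$, the product of the blocks $P_jJP_j$ over $T$ complete sweeps has norm at most $Cr_1^T+o(1)$, with $C$ independent of $T$.*

*Proof.* Projecting the columns of an array decreases its Gram matrix in the semidefinite order. So for $j=1$, Lemma 4(ii) bounds the squared norm by $C\|\mathcal A^T\|+o(1)\le Cr_1^{2T}+o(1)$. For $j=2$, use Lemma 4(iii) and Lemma 1, noting that $\operatorname{spr}(\mathcal A)\le\rho_*^2\le\rho_*$.

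For the other two blocks we expand over paths. For $a\to e$, define the delay $\delta(a,e)$ to be $1$ if $a$ is backward and $e$ is forward, and $0$ otherwise. The update of $e$ in sweep $k$ reads the value of $a$ from sweep $k-\delta(a,e)$. The *duration* of a path $\mathbf p=(e_0\to\dots\to e_n)$ is the sum of its delays. Its weight is

$$\omega(\mathbf p)=\mathbb E\,\big|D_{e_ne_{n-1}}\cdots D_{e_1e_0}\big|^2,\tag{20}$$

where the factors are independent and $D_{ea}$ is drawn under $\mathbb E_e$. The reversed path $\bar{\mathbf p}=(\bar e_n\to\dots\to\bar e_0)$ has the same duration, since $\delta(\bar e,\bar a)=\delta(a,e)$.

Expanding (5) writes $\mathcal A^T$ as a sum over the paths of duration $T$ that begin with a delay. The sum of their weights is $\sum_e\operatorname{tr}(\mathcal A^TI)_e$, where $I$ is the family of identity matrices. Any other path of duration $T$ is one of these preceded by fewer than $2L$ steps, and the $D_{ea}$ are bounded. Hence

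$$c\|\mathcal A^T\|\le\sum_e\operatorname{tr}(\mathcal A^TI)_e\le\sum_{\text{duration }T}\omega(\mathbf p)\le C\|\mathcal A^T\|\le Cr_1^{2T}.\tag{21}$$

Let $j\in\{3,4\}$, and apply the adjoint blocks in reverse order to a unit vector in $\mathcal X_j$. For $k\ge1$, let $y_e^k$ be its $e$-component just before the adjoint of the update of $e$ in sweep $k$ is applied. Let $y_e^0$ be the $e$-component of the final result. The arrays with $k=T$ are bounded independently of $T$. For $k<T$, Lemma 5 gives

$$y_a^k=P_j\sum_{e:\,a\to e}w_{ea}\big(y_e^{k+\delta(a,e)}\big)+o(1),\tag{22}$$

where terms with $k+\delta(a,e)=0$ are omitted. For integrands supported on the rows common to $a$ and $e$, we have $\mathbb E_a=(\beta_e/\beta_a)\mathbb E_e$. These ratios telescope along a path to a bounded factor.

Suppose $j=4$. Then $M=0$ and $w_{ea}=D_{ea}^{\mathsf T}\gamma$, where the limit of $\gamma$ is independent of $(U_v,\xi)$. Different terms of (22) use different spaces $\mathcal G_{\bar e}$, so their $\gamma$'s are also independent. The Gram matrices $Y_a^k$ of the $y_a^k$ therefore satisfy

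$$Y_a^k\preceq\sum_{e:\,a\to e}\mathbb E_a\big[D_{ea}^{\mathsf T}\,Y_e^{k+\delta(a,e)}D_{ea}\big]+o(1).$$

Iterating until sweep $T$ is reached gives $\operatorname{tr}Y_a^0\le C\sum_{\text{duration }T}\omega(\mathbf p)+o(1)$. Now apply (21).

Suppose $j=3$. By (19) and (22),

$$M_a(y_a^k)=\sum_{e:\,a\to e}\mathbb E_a\big[D_{\bar a\bar e}\,M_e(y_e^{k+\delta(a,e)})\,D_{ea}\big]+o(1).$$

Iterate this identity. In the term for a path $\mathbf p$, the product on the right is the one in (20) for $\mathbf p$, and the product on the left is the one for $\bar{\mathbf p}$. Two applications of Cauchy–Schwarz and (21) give

$$|M_a(y_a^0)|\le C\sum_{\text{duration }T}\sqrt{\omega(\bar{\mathbf p})\,\omega(\mathbf p)}+o(1)\le Cr_1^{2T}+o(1).$$

These matrices control the norm on $\mathcal X_3$, so the proof is complete. ∎

### E.5. Completing the Proof

By Lemmas 4 and 5, $P_iJP_j=o(1)$ whenever $i>j$. Expand the product in Theorem 2 using $P=P_1+\dots+P_4$. Up to $o(1)$, only terms in which the block index never increases remain. There are $O(T^3)$ of them. Each has at most three changes of index, so at least $T-3$ complete sweeps occur within at most four runs of a constant index. The remaining factors are bounded in number and have norm at most $C_0$. By Lemma 6, each term has norm at most $Cr_1^T+o(1)$. This is the bound required in Section E.1. ∎

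## Appendix F. Proof of Corollary 1

Assumption 1 follows from the argument after its statement. Assumption 2 follows from compact support and the bound on $\sigma$; invertibility of $I-A_e$ and positivity of the precisions are checked below. It remains to verify Assumption 3.

Write $\bar{\mathsf C}_e=\mathbb E\,\mathsf C_e$. Direct differentiation gives $\partial_{\bar e}g_e=\mathsf C_e\Gamma_{\bar e}$. The derivative of $\bar{\mathsf C}_e$ with respect to $\Gamma_{\bar e}$, in a symmetric direction $H$, is $-\mathbb E[\mathsf C_eH\mathsf C_e]$. For $e=1$ this is immediate, and for $e=2$ it is the known derivative of the MMSE matrix in a Gaussian channel [18]. Hence

$$D\kappa_e[H]=\bar{\mathsf C}_e^{-1}\,\mathbb E\big[(\mathsf C_e-\bar{\mathsf C}_e)H(\mathsf C_e-\bar{\mathsf C}_e)\big]\,\bar{\mathsf C}_e^{-1}.\tag{23}$$

*Convergence of the precisions.* By (23), both maps $\kappa_e$ are monotone in the semidefinite order. Also $\partial_\lambda\kappa_1=\bar{\mathsf C}_1^{-1}\mathbb E[\sigma^2\mathsf C_1^2]\bar{\mathsf C}_1^{-1}\succ0$. Comparison with the best linear estimator gives $\kappa_2\succeq\operatorname{Cov}(F)^{-1}$. Since $\mathbb P(\sigma>0)>0$, we have $\kappa_1\succ0$, and Jensen's inequality gives $\kappa_1\preceq\lambda\mathbb E[\sigma^2]I$. The precisions therefore increase with $k$ and converge, and their limits are monotone in $\lambda$.

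*Convergence of the SE.* Let $Q_e=\mathbb E(x_e-Z_e)(x_e-Z_e)^{\mathsf T}$ in the SE. In update 1, the error $f_1-Z_2$ is $D_{12}(x_2-Z_2)$ plus a centered noise term. The matrix $D_{12}$ has mean zero, and it and the noise term are independent of $(x_2,Z_2)$. So this update gives $\mu_1=I$ from any state.

For both edges, $\mathbb E(g_e-Z_{\bar e})(x_{\bar e}-Z_{\bar e})^{\mathsf T}=A_eQ_{\bar e}$, by independence for $e=1$ and by Stein's identity for $e=2$. With $\mathsf E_e=\mathbb E(g_e-Z_{\bar e})(g_e-Z_{\bar e})^{\mathsf T}$, we obtain

$$Q_e=(I-A_e)^{-1}\big(\mathsf E_e-A_eQ_{\bar e}A_e^{\mathsf T}\big)(I-A_e)^{-\mathsf T}.\tag{24}$$

If $Q_{\bar e}=\Gamma_{\bar e}^{-1}$, then $\mathsf E_e=\bar{\mathsf C}_e=Q_{\bar e}A_e^{\mathsf T}$, and $I-A_e=\bar{\mathsf C}_e\Gamma_e$ is invertible. Then (24) becomes

$$Q_e=Q_{\bar e}A_e^{\mathsf T}(I-A_e)^{-\mathsf T}=\Gamma_e^{-1}.\tag{25}$$

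The initialization has $Q_2=\Gamma_2^{-1}$, so this identity holds throughout. The full SE state is a continuous function of the precisions, and hence converges.

*The AT map.* Let $\mathcal J=D\kappa_1\circ D\kappa_2$ at the limit, extended to all matrices by (23). The monotone function $\lambda\mapsto\Gamma_1^*$ has a derivative $\Gamma'\succeq0$ at almost every $\lambda$. At such $\lambda$, differentiating the fixed point equation gives

$$\Gamma'=\mathcal J\Gamma'+\partial_\lambda\kappa_1.$$

Hence $\Gamma'\succ0$ and $\mathcal J\Gamma'\preceq(1-c)\Gamma'$ for some $c>0$. So $\mathcal J^TI$ decays geometrically. Since $\mathcal J^T$ has the form $H\mapsto\mathbb E[BHB^{\mathsf T}]$, its norm is at most $\operatorname{tr}(\mathcal J^TI)$, and $\operatorname{spr}(\mathcal J)<1$. Finally,

$$D_{e\bar e}=\Gamma_e^{-1}\bar{\mathsf C}_e^{-1}(\mathsf C_e-\bar{\mathsf C}_e)\Gamma_{\bar e},$$

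so the substitution $Y_e=\Gamma_e^{-1}H_e\Gamma_e^{-1}$ turns (5) into (23). Thus $\operatorname{spr}(\mathcal A)=\operatorname{spr}(\mathcal J)<1$.

*The SE derivative.* The state after a sweep depends on the preceding state only through $(\Gamma_2,Q_2)$. The precisions evolve autonomously, with a derivative of spectral radius at most $\operatorname{spr}(\mathcal J)$. It remains to vary $Q_2$ with the precisions fixed.

By (25), the partial derivative of (24) in $A_e$ vanishes. Also $\dot{\mathsf E}_e=\mathbb E[\partial_{\bar e}g_e\,\dot Q_{\bar e}\,\partial_{\bar e}g_e^{\mathsf T}]$. For $e=1$ this holds because $g_1$ is linear. For $e=2$, differentiation in the Gaussian covariance produces additional terms in which $g_2-F$ multiplies a function of $x_1$. These have mean zero because $g_2=\mathbb E[F\mid x_1]$. Therefore

$$\dot Q_e=\mathbb E[D_{e\bar e}\,\dot Q_{\bar e}\,D_{e\bar e}^{\mathsf T}],$$

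which is (5). So $\operatorname{spr}(\mathcal S)\le\operatorname{spr}(\mathcal A)<1$, and $\rho_*=\sqrt{\operatorname{spr}(\mathcal A)}$. ∎
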